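# Adaptive Learning in Weakest-Link Games: Weight-Independent Limits and a Critical Group Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study players who choose the action with the highest payoff assessment and then move that assessment toward the realized payoff with a random weight. We ask when their long-run play is independent of the weights. Ties are broken by inertia, and each player's initial assessments are distinct and lie within the payoff ranges of his actions. In team games, where the payoff is a common monotone output minus a strictly increasing private cost, the limit of play is non-random for all costs and initial assessments if and only if output is Leontief. In that case we give a formula for the limit, which also holds for constant weights and sample averages. We apply it to the minimum effort game with efforts $0,\dots,J$, cost $c$ and independent random initial assessments. For uniform assessments and $J\to\infty$, the critical group size is $(\frac12\log J+\log\log J)/|\log(1-c^2)|$. Across a window of bounded width around this size, the outcome changes from almost full efficiency to zero effort by every player, and we find its limit law.

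**Keywords:** payoff assessment; learning; weakest-link games; group size; Poisson approximation

---

## 1. Introduction

The payoff assessment model of Sarin and Vahid [1] (SV, hereafter) describes players who know only their own actions and the payoffs they have received. A player attaches a number to each action and chooses the action with the highest number. He then replaces that number by a weighted average of itself and the realized payoff. He never experiments.

Funai [2] makes the weights in these averages random and interprets them as moods. One of his applications is the minimum effort game of Van Huyck, Battalio and Beil [3] (VHBB, hereafter). He shows that the lowest effort in the group never rises, and hence converges, but he does not determine its limit. One would expect the limit to be random, because the weights decide who gives up an action first, and that player's next choice changes what everybody else learns.

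In this paper, we ask in which games moods affect the final outcome at all. We keep the inertia rule for ties and the bounds on initial assessments used in [2], and we assume that each player's initial assessments are distinct.

First, we show that moods do not affect the limit of output in weakest-link games. A player's initial assessments determine a set of output levels that he *tolerates*. Output falls to the highest level tolerated by everybody and stays there. This holds for all weights below one whose sums diverge. If different actions of a player pay differently at that output, as they do in the VHBB game, we also obtain every player's final action.

Second, we prove a converse. Suppose that each payoff is a common monotone output minus a strictly increasing private cost. Unless output is Leontief, there are costs and initial assessments for which the final profile depends on moods.

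Third, we obtain a group size effect. In the experiments of VHBB, large groups fell to the lowest effort and pairs did not. We draw initial assessments independently across players and actions, with a power law near the top of each payoff range, and let the number of effort levels grow. The critical group size is logarithmic in the number of levels, and the transition takes a bounded number of additional players. Below the transition, the group is almost efficient. Above it, everybody chooses exactly the lowest effort.

## 2. Literature Review

The closest work is Section 6 of Funai [2]. Besides the monotonicity of the minimum, it shows convergence to some Nash equilibrium when $c>1-1/J$, in the notation of Section 5 below. Our Lemma 1 is his monotonicity argument. Theorem 1 gives convergence for every $c\in(0,1)$ and identifies the limit. Its second part adapts the argument by which SV [1] show that a single decision maker is led to a maximin action. Sarin [4] analyses the model in the prisoner's dilemma, and Chen and Khoroshilov [5] give experimental support for it. Leslie and Collins [6] and Cominetti, Melo and Sorin [7] study versions with noisy choice.

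Xu and Zhao [8] study memoryless Q-learning on a finite grid in two-player Bertrand-style games. They show that, without exploration, play is absorbed at a symmetric profile and that any such profile can be absorbing. They then select among these profiles by adding rare exploration. We determine which limit is reached without exploration.

There are several other accounts of selection in the VHBB game. The maximizer of the potential of Monderer and Shapley [9] moves from the highest to the lowest effort when the group size passes $1/c$. Anderson, Goeree and Holt [10] connect this criterion to logit equilibrium. Crawford [11] explains the data by adaptive beliefs with idiosyncratic shocks, and Robles [12] studies stochastic stability. Players in those models know their payoff functions. Ours do not, and their critical group size is of a different order. To our knowledge, neither the weight-independence results nor this threshold has appeared before.

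Three ideas come from elsewhere. A monotone descent that stops at a greatest fixed point is familiar from supermodular games [13], although individual actions need not move monotonically here. The order of the record probability in Lemma A2(ii) appears in Krug's study of records from widening distributions [14]. The limit law uses the Poisson approximation of Arratia, Goldstein and Gordon [15].

Section 3 sets out the model, and Section 4 contains the first two results. Section 5 turns to the VHBB game, Section 6 derives the critical group size, and Section 7 concludes.

## 3. General Games

The set of players is $N=\{1,\dots,M\}$, with $M\ge2$. Player $i$ has the action set $S^i=\{0,1,\dots,J^i\}$ and the payoff function $u^i$. In period $n$, he holds an assessment $Q_n^i(x)$ of each $x\in S^i$ and chooses an action $s_n^i$ with the highest assessment. We always assume *inertia*: if his previous action is among the maximizers, he repeats it. Other ties are broken arbitrarily. For $x=s^i_n$, he then sets

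$$Q^i_{n+1}(x)=(1-\lambda^i_n(x))\,Q^i_n(x)+\lambda^i_n(x)\,u^i(s_n),$$

and he leaves his other assessments unchanged.

Initial assessments are *admissible* if they satisfy two conditions. First, as in [2], $Q_1^i(x)$ lies strictly between the worst and the best payoff of $x$, or equals them if they coincide. Second, no player gives the same initial assessment to two actions.

The weights along a path of play are *regular* if they lie in $[0,1)$ and, for each action chosen infinitely often, the weights applied to it have an infinite sum. A constant weight in $(0,1)$ is regular. So is the weight $1/(k+1)$ at the $k$th use of an action, which gives sample averages.

By *random weights* we mean those of [2]. They are independent across periods, players and actions, are identically distributed across periods, and have positive densities on $(0,1)$. The choice in period $n$ is independent of the weights of that period, so random weights are almost surely regular by the conditional Borel–Cantelli lemma.

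A *technology* is a nondecreasing function $g:\prod_i S^i\to\mathbb R$, and its values are called *outputs*. It is *Leontief* if

$$g(s)=\min_i\phi^i(s^i)$$

for some nondecreasing functions $\phi^i$. We use two classes of games.

- In a *team game*, $u^i(s)=g(s)-k^i(s^i)$, where $g$ is a technology and each cost $k^i$ is strictly increasing.
- In a *weakest-link game*, $u^i(s)=f^i(s^i,g(s))$, where $g$ is Leontief and each $f^i$ is nondecreasing in output.

Players *end up playing* a profile if they play it in all but finitely many periods.

## 4. Results

Fix a weakest-link game and admissible initial assessments, and write $m_n=g(s_n)$. For an output $m$, let

$$B^i(m)=\max\{Q^i_1(x):\phi^i(x)<m\},$$

with $\max\emptyset=-\infty$. This is player $i$'s best initial assessment of an action that would force output below $m$.

We say that player $i$ *tolerates* $m$ if he has an action $x$ such that

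$$Q^i_1(x)>B^i(m)\qquad\text{and}\qquad f^i(x,m)\ge B^i(m).\tag{1}$$

We call such an action a *witness* for $m$. Everybody tolerates the lowest output, so we can define

$$m^*=\text{the highest output tolerated by every player.}\tag{2}$$

The weights do not enter this definition.

**Lemma 1.** *For any weights in $[0,1)$, the sequence $m_n$ is nonincreasing.*

**Proof.** An assessment never exceeds the best payoff of its action. A player with $\phi^i(s^i_n)=m_n$ receives that best payoff, because his action does not allow a higher output. His assessment of the action therefore does not fall, and by inertia he repeats it. Hence $m_{n+1}\le m_n$. □

**Lemma 2.** *For any weights in $[0,1)$, if every player tolerates $m$, then $m_n\ge m$ for all $n$.*

**Proof.** Suppose that output was at least $m$ in all periods before $n$. Then player $i$ has not chosen any action $y$ with $\phi^i(y)<m$, so these actions still have assessments at most $B^i(m)$. His witness started strictly above $B^i(m)$, and it paid at least $B^i(m)$ whenever it was chosen. As the weights are below one, its assessment is still strictly above $B^i(m)$. Thus $\phi^i(s_n^i)\ge m$ for every $i$, and the claim follows by induction. □

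**Theorem 1.** *Consider a weakest-link game with admissible initial assessments and regular weights.*

*(i) Output equals $m^*$ from some period on.*

*(ii) If $f^i(\cdot,m^*)$ is one-to-one, then player $i$ ends up playing the action that maximizes*

$$v^i(x)=\min\{Q_1^i(x),\,f^i(x,m^*)\}$$

*subject to $\phi^i(x)\ge m^*$, where a tie is resolved in favour of the higher initial assessment.*

**Proof.** (i) By Lemmas 1 and 2, output is eventually equal to some $m\ge m^*$ and is never below $m$. Actions $y$ with $\phi^i(y)<m$ are therefore never chosen and keep their initial assessments. So any action chosen by player $i$ has an assessment of at least $B^i(m)$ at that time.

Let $x$ be an action that he chooses infinitely often. Its first use gives $Q_1^i(x)\ge B^i(m)$, and the inequality is strict because initial assessments are distinct. By regularity, $Q_n^i(x)\to f^i(x,m)$, so $f^i(x,m)\ge B^i(m)$. Thus $x$ is a witness for $m$. This holds for every player, so $m\le m^*$.

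(ii) Let $\bar v$ be the constrained maximum of $v^i$. Output is never below $m^*$. Hence each $y$ with $\phi^i(y)\ge m^*$ satisfies $Q_n^i(y)\ge v^i(y)$ for all $n$, with strict inequality if $Q_1^i(y)>v^i(y)$. In particular, a chosen action always has an assessment of at least $\bar v$.

If $x$ is chosen infinitely often, then $\phi^i(x)\ge m^*$. Its first use gives $Q_1^i(x)\ge\bar v$, and the limit of its assessment gives $f^i(x,m^*)\ge\bar v$. So $x$ is a maximizer.

At most one maximizer has $Q_1^i(x)=\bar v$. At most one has $Q_1^i(x)>\bar v$, since this requires $f^i(x,m^*)=\bar v$. If both exist, the assessment of the second stays strictly above $\bar v$, and the first is never chosen. □

Theorem 1 says that moods affect the route to $m^*$ and the time it takes, but not the destination. The next theorem shows that, among team games, this property singles out the Leontief technologies.

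**Theorem 2.** *Let $g$ be a technology, and let the weights be random. The following statements are equivalent.*

*(a) The technology $g$ is Leontief.*

*(b) In every team game with technology $g$, and for all admissible initial assessments, there is a profile that players end up playing with probability one.*

*If (a) fails, costs and admissible initial assessments can be chosen so that each of two different profiles is the limit of play with positive probability.*

**Proof.** Costs are strictly increasing, so (a) implies (b) by Theorem 1(ii). It remains to prove the last assertion. Suppose that $g$ is not Leontief.

We first find a profile at which two players can each raise output alone. Let $\phi^i(x)$ be the output when $i$ chooses $x$ and all others choose their highest actions. Then $g\le\min_i\phi^i$, so there is a profile $t$ with $g(t)<m:=\min_i\phi^i(t^i)$. Let $s\ge t$ be maximal subject to $g(s)<m$. If all coordinates of $s$ except possibly the $i$th were at their highest values, we would have $g(s)=\phi^i(s^i)\ge m$. So two coordinates, say 1 and 2, can be raised. By maximality, $g(s+\mathbf e_i)>g(s)$ for $i=1,2$, where $\mathbf e_i$ is the $i$th unit vector.

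Adding a constant to a player's payoffs and assessments does not affect play. We may therefore assume that $g(s)=0$ and allow negative costs. Put $g_i=g(s+\mathbf e_i)$ and $\epsilon=\min\{g_1,g_2\}/4$. Choose strictly increasing costs as follows.

- For every player $l$, let $k^l(s^l)=0$, and let $-\epsilon<k^l(x)<0$ for $x<s^l$.
- For $i=1,2$, let $k^i(s^i+1)=g_i-2\epsilon$.
- Let every remaining cost exceed $\max g$.

Next we choose admissible initial assessments.

- The action $s^l$ pays $0$ at $s$, and at least $4\epsilon$ at one of the profiles $s+\mathbf e_i$ with $i\neq l$. Give it an assessment in $(3\epsilon,4\epsilon)$.
- For $i=1,2$, the action $s^i+1$ pays $2\epsilon$ at $s+\mathbf e_i$. Give it an assessment in $(\epsilon,3\epsilon)$.
- Every other action has a worst payoff below $\epsilon$. Give it an assessment below $\epsilon$. If some of these actions have equal constant payoffs, first perturb their costs slightly, so that the assessments can be distinct.

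In period 1, the profile is $s$ and everybody receives $0$. With positive probability, player 1's weight exceeds $3/4$, while the other players' weights are so small that their assessments of $s^l$ stay above $3\epsilon$. Then $s+\mathbf e_1$ is played in period 2.

At this profile, player 1 receives $2\epsilon$, and all his other assessments are below $\epsilon$. Each other player receives $g_1\ge4\epsilon$, and all his other assessments are below $3\epsilon$. Hence $s+\mathbf e_1$ is played forever. By the same argument, $s+\mathbf e_2$ is the limit with positive probability. □

Under a Leontief technology, there is no profile at which two players can each raise output alone. Thus, for suitable costs and initial assessments, moods matter when output is the sum of efforts, the maximum effort or the median of three or more efforts.

## 5. VHBB Coordination Games

After relabelling actions and rescaling payoffs, the VHBB game has $S^i=\{0,\dots,J\}$ and

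$$u^i(s)=\min_j s^j-c\,s^i,\qquad 0<c<1.$$

The payoffs of effort $x$ range from $-cx$ to $(1-c)x$, so $Q_1^i(0)=0$. The pure Nash equilibria are the profiles $(m,\dots,m)$. Here $B^i(m)=\max_{x<m}Q_1^i(x)$, and condition (1) becomes

$$Q_1^i(x)>B^i(m)\qquad\text{and}\qquad m-cx\ge B^i(m).\tag{3}$$

Both parts of Theorem 1 apply. In particular, if $m^*=0$, then everybody ends up choosing $0$, since $v^i(0)=0>v^i(x)$ for $x>0$.

By (2), adding a player never raises $m^*$. A tolerated set need not be an interval, so a merger can leave two groups below the level that either would reach alone. For example, let $J=2$ and $c=2/3$, and consider the following two types.

| | $Q_1(0)$ | $Q_1(1)$ | $Q_1(2)$ | Tolerated levels |
|---|---|---|---|---|
| Type A | 0 | 0.3 | −1 | 0, 1 |
| Type B | 0 | −0.1 | 0.5 | 0, 2 |

A group of type A plays effort 1 forever, and a group of type B plays effort 2 forever. Any group containing both types ends up at effort 0.

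The level $m^*$ also governs play when groups change over time. Suppose that in period $n$ player $i$ meets a set $G_n^i\subseteq N$ containing himself, and receives $\min_{j\in G_n^i}s_n^j-cs_n^i$.

**Proposition 1.** *Let the initial assessments be admissible for the VHBB game, and define $m^*$ for the whole population $N$.*

*(i) If the weights are regular and $G^i_n=N$ for all $i$ and all large $n$, then players end up playing the profile given by Theorem 1.*

*(ii) Suppose that the weights are random and that the matchings $(G_n^i)_{i\in N}$ are i.i.d. across periods and independent of the weights. If $\Pr(j\in G_n^i)>0$ for all $i,j$, then almost surely the lowest effort in the population is eventually $m^*$.*

**Proof.** Let $m_n$ be the lowest effort in the population. A player who chooses $m_n$ receives the best payoff of that action, and each player $i$ receives at least $m_n-cs_n^i$. These facts suffice for the proofs of Lemmas 1 and 2. In case (i), payoffs are eventually those of the original game, so the proof of Theorem 1 also goes through.

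In case (ii), suppose that the limit of $m_n$ is $m>m^*$. Then some player $j$ chooses $m$ in all late periods, and some player $i$ does not tolerate $m$. As before, every action $x$ that $i$ ever chooses has $Q_1^i(x)>B^i(m)$, and hence $m-cx<B^i(m)$.

Assessments are bounded. So there is $\bar\lambda<1$, depending only on $i$ and $m$, such that an update toward any of these payoffs with a weight above $\bar\lambda$ takes the assessment below $B^i(m)$. The action is then never chosen again.

Almost surely, for each of the finitely many triples $(m,i,j)$, there are infinitely many periods in which $j\in G_n^i$ and all weights of $i$ exceed $\bar\lambda$. Each late period of this kind eliminates one of his actions. This is impossible, as he has finitely many. □

Part (i) covers gradual entry: a player who has not yet entered has zero weights and is in nobody else's group. Growing a group slowly therefore does not help these players. This is in line with Weber's [16] finding that gradual growth helps when entrants are told the group's history, which our players never learn. Part (ii) says that, under random matching, the final minimum is determined by the whole population even if players meet only in pairs.

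## 6. Random Initial Assessments

### 6.1. The Law of the Outcome

We now let the initial assessments in the VHBB game be

$$Q_1^i(x)=(1-c)x-xZ^i_x,\tag{4}$$

where the variables $Z_x^i$ are i.i.d. on $(0,1)$. Thus $Z_x^i$ is the distance of the assessment from the best payoff, as a fraction of the payoff range. We assume that its distribution function $F$ is continuous and strictly increasing on $[0,1]$, and that

$$F(z)=\kappa z^\alpha\big(1+O(z^\delta)\big)\qquad\text{as }z\downarrow0\tag{5}$$

for some $\kappa,\alpha,\delta>0$. Every beta distribution qualifies, and the uniform distribution has $\kappa=\alpha=1$. The assessments are almost surely admissible, so $m^*$ is the final minimum effort for any regular weights.

Put $\beta=\alpha+1$ and

$$p=1-c^\beta,\qquad K=\beta c^\alpha\kappa^{1/\beta}\big(\beta(1-c)\big)^{\alpha/\beta}\,\Gamma(1+\alpha/\beta),\qquad \Lambda=KJ^{1/\beta}Mp^{M-1}.$$

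In the uniform case,

$$\Lambda=c\sqrt{2\pi(1-c)J}\;M\,(1-c^2)^{M-1}.$$

**Theorem 3.** *Fix $c$ and $F$ as above, and let the initial assessments be given by (4). If $J\to\infty$ and $M/\log\log J\to\infty$, then*

$$\sup_{0\le t\le1}\Big|\Pr(m^*\le tJ)-\exp\big(-\Lambda(1-t^{1/\beta})\big)\Big|\longrightarrow0 .$$

**Proof.** See the Appendix. □

The idea is as follows. A player tolerates a high level $m$, away from the top, with probability close to $p$. His tolerated levels form runs with lengths of order $m^{\alpha/\beta}$, so there are of order $J^{1/\beta}$ runs. The upper end of one of these runs is tolerated by the other $M-1$ players with probability close to $p^{M-1}$. The expected number of such upper ends, over all players, is about $\Lambda$. The proof shows that they do not cluster, so their number above $tJ$ is approximately Poisson.

### 6.2. The Critical Group Size

Define

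$$M_c=\frac{\beta^{-1}\log J+\log\log J}{\log(1/p)}.$$

**Corollary 1.** *Assume the setting of Section 6.1 and regular weights. Let $J\to\infty$, with $M\ge2$ depending on $J$.*

*(i) If $M-M_c\to-\infty$, then $m^*/J\to1$ in probability.*

*(ii) If $M-M_c\to+\infty$, then players end up playing $(0,\dots,0)$ with probability tending to one.*

*(iii) If $M-M_c\to y\in\mathbb R$ along a sequence, then for $0\le t\le 1$,*

$$\Pr(m^*\le tJ)\to\exp\big(-L(1-t^{1/\beta})\big),\qquad L=\frac{Kp^{\,y-1}}{\beta\log(1/p)}.$$

**Proof.** We have $\Lambda=(K/p)(M/\log J)\,p^{M-M_c}$. This tends to $0$ in case (ii) and to $L$ in case (iii), so both follow from Theorem 3. In case (i), adding players does not raise $m^*$, so we may replace $M$ by $\max\{M,\lceil M_c/2\rceil\}$. Then $\Lambda\to\infty$, and Theorem 3 applies. □

Inside the window, the limit law has an atom $e^{-L}$ at zero and a density on $(0,1)$. Theorem 3 also describes the approach to the window. If its hypotheses hold and $\Lambda\to\infty$, the shortfall $J-m^*$ is asymptotically exponential with scale $\beta J/\Lambda$. Each additional player multiplies this scale by about $1/p$.

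The next statement shows that the only Nash equilibrium that large groups are likely to reach is the worst one.

**Corollary 2.** *Under the assumptions of Theorem 3, with regular weights, the probability that players end up playing a Nash equilibrium is $e^{-\Lambda}+o(1)$.*

**Proof.** The limit is $(0,\dots,0)$ with probability $e^{-\Lambda}+o(1)$. If the limit is $(m,\dots,m)$ with $m\ge1$, then $Q_1^i(m)>B^i(m)$ for every $i$, by the proof of Theorem 1. For one player, this event has a probability $r_m$ that does not depend on $J$. We have $r_m\le\Pr(Q_1^i(m)>0)=F(1-c)<1$, and $r_m=O(m^{-\alpha/\beta})$ by Lemma A2(ii). Dominated convergence gives $\sum_{m\ge1}r_m^M\to0$ as $M\to\infty$. □

The effect of group size is already visible at the parameters of VHBB, which are $J=6$ and $c=1/2$. Let $F$ be uniform, so that $p=3/4$. Integrating condition (3) over the law of $B^i(m)$ shows that levels $1,2,3,4$ are tolerated with probabilities $0.750$, $0.753$, $0.761$ and $0.722$, to three decimals. For levels 5 and 6, the probabilities are at most $3/4$ and $1/2$, since a witness must have a positive assessment.

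By a union bound, a group of 14 or more ends up at the lowest effort with probability above $0.9$. A pair does so with probability below $0.43$, as one sees from level 3 alone.

## 7. Conclusions and Discussion

Under inertia and admissible initial assessments, the final output of a weakest-link game is the same for all regular weights. Among team games, the Leontief technologies are exactly those for which the final profile is non-random for all costs and all such assessments. In the VHBB game with the independent assessments of Section 6, the formula for the limit gives a sharp critical group size.

These results give testable restrictions. Within the model, the speed and variability of learning have no effect on the final outcome of the VHBB game, and neither does the order in which members join. Treatments that change initial assessments can have a large effect.

The analysis has limits. It relies on exact payoffs and on the absence of experimentation. The minimum cannot rise, so the model does not explain the upward movement that VHBB observed in fixed pairs. The critical size also depends on the independence of assessments across actions. If players regard nearby efforts as similar at the outset, Theorem 1 still applies, but the law of the tolerated sets will be different.

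---

## Appendix

### A. Estimates for One Player

We drop the player index and the period index, and extend (4) to all integers $x\ge0$. For $m\ge1$, let $B(m)=\max_{x<m}Q(x)$ and define the events

$$T_m=\{\text{some }x\ge0\text{ satisfies (3)}\},\qquad R_m=\{Q(m)>B(m)\},\qquad D_m=T_m\setminus T_{m+1}.$$

Tolerance of $m$ in the finite game implies $T_m$. The converse holds if there is a witness $x\le J$.

If $R_m$ fails, then $B(m+1)=B(m)$, and a witness for $m$ is also a witness for $m+1$. If $R_m$ holds, then $m$ is a witness for itself and $B(m+1)=Q(m)$. Therefore $D_m\subseteq R_m$ and, up to a null event,

$$D_m=\{Q(x)\le Q(m)\text{ for all }x\le(m+1-Q(m))/c\}.\tag{6}$$

Put

$$\sigma=\sigma_m=\big(\beta(1-c)m^\alpha/\kappa\big)^{1/\beta},\qquad q_m(h)=(1-c)m-h\sigma_m .$$

Define positive random variables $H_m$ and $V_m$ by $B(m)=q_m(H_m)$ and $Q(m)=q_m(V_m)$.

We write $\varepsilon_m$ for any quantity that is $O(m^{-\eta})$ for some $\eta>0$, uniformly over the stated ranges. The constant $C$ may change from line to line. An event is *negligible* if its probability is $O(m^{-k})$ for every $k$.

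**Lemma A1.** *Fix $A>0$, and let $z(x)=\max\{0,\,h+(1-c)(x-m)/\sigma\}$. Uniformly for $0\le h\le A\log m$ and $0\le x,y\le m+A\sigma\log m$, with $x$ an integer,*

$$\Pr\big(Q(x)>q_m(h)\big)=(1+\varepsilon_m)\frac{\beta(1-c)}{\sigma}\,z(x)^\alpha,\tag{7}$$

$$\Pr\big(Q(x)\le q_m(h)\text{ for all }x\le y\big)=\exp\big(-z(y)^\beta+\varepsilon_m\big).\tag{8}$$

*Formula (8) remains true if one value of $x$ is omitted.*

**Proof.** The event in (7) is $\{xZ_x<\sigma z(x)\}$, which is empty if $z(x)=0$. If $z(x)>0$, then $|x-m|=O(\sigma\log m)$ and $z(x)=O(\log m)$. Since $\sigma/m=O(m^{-1/\beta})$, we have $x=m(1+\varepsilon_m)$ and $\sigma z(x)/x=\varepsilon_m$. Now (7) follows from (5) and the identity $\kappa(\sigma/m)^\alpha=\beta(1-c)/\sigma$.

Up to a factor $1+\varepsilon_m$, the sum of (7) over $x\le y$ is a Riemann sum for $\int_0^{z(y)}\beta z^\alpha\,dz$ with mesh $(1-c)/\sigma$. The integrand is monotone, so the sum is $z(y)^\beta+\varepsilon_m$. Each term is $\varepsilon_m$, and the sum is $O((\log m)^\beta)$. Taking the logarithm of the product of the complementary probabilities gives (8), with or without any one factor. □

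Taking $y=m-1$ gives

$$\Pr(H_m\ge h)=\exp(-h^\beta+\varepsilon_m),\qquad 0\le h\le\log m.\tag{9}$$

As $\beta>1$, the event $\{H_m\ge\log m\}$ is negligible. So is its subset $R_m\cap\{V_m\ge\log m\}$.

Also, $F(z)\le Cz^\alpha$ for all $z\geq 0$. Hence $\Pr(V_m\le h)\le Ch^\alpha/\sigma$ for all $h\geq 0$, and

$$\mathbb E\,e^{-V_m}\le C/\sigma.\tag{10}$$

**Lemma A2.**

*(i) We have $\Pr(T_m)=p+\varepsilon_m$ and $\bar p:=\sup_{m\ge1}\Pr(T_m)<1$.*

*(ii) We have $\Pr(D_m)=(1+\varepsilon_m)(K/\beta)\,m^{-\alpha/\beta}$ and $\Pr(R_m)\le C/\sigma$.*

**Proof.** (i) Given $H_m=h$, the event $T_m$ fails exactly when $Q(x)\le q_m(h)$ for all $m\le x\le m+h\sigma/c$. These assessments are independent of $H_m$. For $h\le\log m$, divide (8) at $y=m+h\sigma/c$ by (8) at $y=m-1$. The conditional probability of failure is then

$$\exp\big(-(c^{-\beta}-1)h^\beta+\varepsilon_m\big).$$

By (9), the distribution function of $H_m^\beta$ is uniformly within $\varepsilon_m$ of the standard exponential one. Therefore

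$$1-\Pr(T_m)=\int_0^\infty e^{-(c^{-\beta}-1)u}e^{-u}\,du+\varepsilon_m=c^\beta+\varepsilon_m .$$

For each fixed $m$, the event $T_m$ fails if $Q(x)<0$ for all $1\le x\le m/c$. This has positive probability, because $F(1-c)<1$. Hence $\bar p<1$.

(ii) We may restrict attention to $V_m=h\le\log m$, since the remaining part of $R_m$ is negligible. By (9), the conditional probability of $R_m$ is at most $Ce^{-h}$. So (10) gives the bound on $\Pr(R_m)$.

By (6), and by (8) with $x=m$ omitted, the conditional probability of $D_m$ is $\exp(-(h/c)^\beta+\varepsilon_m)$. By (7), $\Pr(V_m\le h)=(1+\varepsilon_m)\beta(1-c)h^\alpha/\sigma$. Integration by parts yields

$$\Pr(D_m)=(1+\varepsilon_m)\frac{\beta(1-c)}{\sigma}\int_0^\infty e^{-(h/c)^\beta}\alpha h^{\alpha-1}\,dh .$$

The integral equals $c^\alpha\Gamma(1+\alpha/\beta)$, and substituting for $\sigma$ gives the claim. □

We next note that tolerance is a local property. Only an action $x>m-r\sigma/(1-c)$ can have $Q(x)>q_m(r)$. If $H_m<r$, then any witness for $m$ or $m+1$ is at most $m+(r\sigma+1)/c$. Hence the event $\{H_m<r\}$, and its intersections with $T_m$ and with $T_{m+1}$, depend only on the variables $Z_x$ with

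$$m-\frac{r\sigma}{1-c}<x\le m+\frac{r\sigma+1}{c}.\tag{11}$$

**Lemma A3.** *Fix $A>0$. For $m<m'\le m+A\sigma\log m$, put $d=(m'-m)/\sigma$ and $\hat d=\min\{d,1\}$. There is $\gamma>0$ such that, for large $m$ and uniformly in $m'$:*

*(i) $\Pr(T_m\cap T_{m'})\le p\exp(-\gamma\hat d+\varepsilon_m)$;*

*(ii) $\Pr(D_m\cap T_{m'})\le C\hat d/\sigma$;*

*(iii) $\Pr(D_m\cap D_{m'})\le C/\sigma^2$.*

**Proof.** In this range, $\sigma_{m'}=\sigma(1+\varepsilon_m)$.

(i) Choose a constant $r$ with $p^2+2e^{-r^\beta}<p$. By (11), there is a constant $d_0\ge1$ such that $T_m\cap\{H_m<r\}$ and $T_{m'}\cap\{H_{m'}<r\}$ are independent whenever $d\ge d_0$. In that case,

$$\Pr(T_m\cap T_{m'})\le p^2+2e^{-r^\beta}+\varepsilon_m,$$

which gives the claim for small enough $\gamma$.

Now let $d<d_0$. For each $x_0\in\{m,\dots,m'-1\}$, consider the event that

$$Q(x_0)>q_m(1)\quad\text{and}\quad Q(x)\le q_m(d_0+1)\ \text{ for all other }x\le m+(d_0+1)\sigma/c .$$

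These $d\sigma$ events are disjoint. By Lemma A1, each has probability at least $\gamma_0/\sigma$ for some constant $\gamma_0>0$.

On such an event, $x_0$ is a witness for $m$, because $Q(x_0)>B(m)$ and $m-cx_0\ge q_m(d_0+1)\ge B(m)$. Moreover, $B(m')=Q(x_0)$. A witness $x$ for $m'$ would need both $Q(x)>Q(x_0)$ and

$$cx\le m'-Q(x_0)<cm+(d_0+1)\sigma,$$

and the event excludes this. Thus $\Pr(T_m\setminus T_{m'})\ge\gamma_0d$, and the claim follows from Lemma A2(i).

(ii) For $d\ge1$, use Lemma A2(ii). Let $d<1$, and condition on $V_m=h\le\log m$. By (6), $D_m$ then depends only on the actions $x\le y_0:=m+(h\sigma+1)/c$, and its conditional probability is at most $Ce^{-h^\beta}$.

On $D_m\cap T_{m'}$, a witness $x$ for $m'$ has $Q(x)>B(m')\ge Q(m)$. It therefore satisfies

$$y_0<x\le\frac{m'-Q(m)}{c}=y_0+\frac{m'-m-1}{c}.$$

There are at most $d\sigma/c$ such integers. By (7), each has $Q(x)>q_m(h)$ with probability at most $C(1+h)^\alpha/\sigma$, and these events are conditionally independent of $D_m$. So the conditional probability of $D_m\cap T_{m'}$ is at most

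$$Cd(1+h)^\alpha e^{-h^\beta}\le Cde^{-h}.$$

Now apply (10). The negligible contribution of $V_m>\log m$ is absorbed, because $d\ge1/\sigma$.

(iii) It suffices to bound $\Pr(R_m\cap R_{m'})$. Up to a negligible event, we may condition on $V_m=h\le\log m$ and $V_{m'}=h'\le\log m'$. By (9), the conditional probability of $R_m$ is at most $2e^{-h^\beta}$. By (8) at $m'$, with $x=m$ omitted, that of $R_{m'}$ is at most $2e^{-(h')^\beta}$.

The conditional probability of the intersection is at most the geometric mean of these two bounds, and hence at most $Ce^{-h-h'}$. Since $V_m$ and $V_{m'}$ are independent, (10) completes the proof. □

### B. Proof of Theorem 3

We use the following case of Theorem 1 in [15]. Let $(X_m)_{m\in I}$ be finitely many indicator variables with sum $W$. Suppose that each $m$ has a neighbourhood $\mathcal N_m\subseteq I$, containing $m$, such that $X_m$ is independent of the family $(X_{m'})_{m'\notin\mathcal N_m}$. Then

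$$\big|\Pr(W=0)-e^{-\mathbb EW}\big|\le b_1+b_2,\tag{12}$$

where

$$b_1=\sum_{m\in I}\sum_{m'\in\mathcal N_m}\mathbb EX_m\,\mathbb EX_{m'},\qquad b_2=\sum_{m\in I}\sum_{m'\in\mathcal N_m\setminus\{m\}}\mathbb E[X_mX_{m'}].$$

**Step 1: Reductions.** Take any sequence $t=t_J\in[0,1]$, and put $\mu=\Lambda(1-t^{1/\beta})$. We must show that $\Pr(m^*\le tJ)-e^{-\mu}\to0$, and we may pass to subsequences.

It is enough to treat bounded $\mu$. Indeed, if $\mu\to\infty$, then for any fixed $\ell$ we can increase $t$ until $\mu=\ell$. The bounded case then gives $\limsup\Pr(m^*\le tJ)\le e^{-\ell}$.

If $M/\log J\to\infty$, then $\Lambda\to0$ and $\Pr(m^*>0)\le J\bar p^{\,M}\to0$, so the claim holds. We therefore assume that $\mu=O(1)$ and $M=O(\log J)$. The hypothesis $M/\log\log J\to\infty$ gives

$$Mp^M\log J\to0\qquad\text{and}\qquad e^{-aM}\log J\to0\ \text{ for every }a>0.\tag{13}$$

Define $\theta$ by $\bar p=p^{2\beta\theta}$. Since $p\le\bar p<1$, we have $0<\theta<1$. Let

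$$w=\frac{\sigma_J\log J}{c},\qquad I=\{m\in\mathbb N:\max\{tJ,J^\theta\}<m\le J-w\}.$$

For those $J$ with $tJ<J^\theta$, the boundedness of $\mu$ implies $\Lambda=O(1)$, and hence $p^M=O(J^{-1/\beta})$. For these $J$,

$$\Pr(tJ<m^*\le J^\theta)\le J^\theta\bar p^{\,M}=O(J^{-\theta}).\tag{14}$$

For the other $J$, the event in (14) is empty.

**Step 2: The mean.** Let $Y_m$ indicate that $T_m$ holds for all players while $T_{m+1}$ fails for at least one. Uniformly for $J^\theta\le m\le J$, we have $M\varepsilon_m\to0$. So Lemma A2 gives

$$\mathbb EY_m=\Pr(T_m)^M-\big(\Pr(T_m)-\Pr(D_m)\big)^M=(1+o(1))\frac K\beta\,m^{-\alpha/\beta}Mp^{M-1}.\tag{15}$$

In particular, $\mathbb EY_m$ is of exact order $Mp^M/\sigma_m$.

The sum of (15) over $\max\{tJ,J^\theta\}<m\le J$ is $\mu+o(1)$. Here the cutoff $J^\theta$ matters only when $\Lambda=O(1)$, and it then changes the sum by $O(J^{(\theta-1)/\beta})$. The levels $J-w<m\le J$ contribute $O(Mp^M\log J)$, which is $o(1)$ by (13).

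Let $X_m$ be $Y_m$ times the indicator that $H_m<\log m$ for every player, and let $W=\sum_{m\in I}X_m$. The event $\{H_m\ge\log m\}$ is negligible and $m>J^\theta$ on $I$. Hence $\sum_{m\in I}\mathbb E(Y_m-X_m)=o(1)$, and

$$\mathbb EW=\mu+o(1).$$

**Step 3: From $W$ to $m^*$.** If $X_m=1$ for some $m\in I$, then every player has a witness for $m$ that is at most $m+\sigma_m(\log m)/c\le J$. Thus $m^*\ge m>tJ$.

Conversely, suppose that $m^*>\max\{tJ,J^\theta\}$. Then $T_{m^*}$ holds for every player. So either $T_J$ holds for every player, which has probability at most $\bar p^{\,M}=o(1)$, or $Y_m=1$ for some $m\in[m^*,J]$. By Step 2, the second alternative implies $W>0$ outside an event of probability $o(1)$. Together with (14), this gives

$$\Pr(m^*\le tJ)=\Pr(W=0)+o(1).$$

**Step 4: The error terms.** By (11), $X_m$ depends only on the variables $Z^i_x$ with $|x-m|\le C_0\sigma_m\log m$, for a constant $C_0$. Put $A=5C_0$. Call $m\le m'$ neighbours of each other if $m'-m\le A\sigma_m\log m$.

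For large $J$, levels $m<m'$ in $I$ that are not neighbours depend on disjoint sets of variables. If $m'\le2m$, this follows from $\sigma_{m'}\log m'\le4\sigma_m\log m$. If $m'>2m$, it follows from $\sigma_{m'}\log m'=o(m')$. So (12) applies.

By (15), the sum of $\mathbb EY_{m'}$ over the neighbours $m'\ge m$ of $m$ is $O(Mp^M\log J)=o(1)$, uniformly in $m\in I$. Since $X_m\le Y_m$ and $\sum_{m\in I}\mathbb EY_m$ is bounded, $b_1=o(1)$.

To bound $b_2$, let $m<m'$ be neighbours, and put $\rho=\Pr(T_m\cap T_{m'})$. If $Y_m=Y_{m'}=1$, then $T_m\cap T_{m'}$ holds for all players, $D_m$ holds for one of them, and $D_{m'}$ holds for the same player or for another. By Lemmas A2 and A3,

$$\begin{aligned}
\mathbb E[Y_mY_{m'}]&\le M\Pr(D_m\cap D_{m'})\,\rho^{M-1}+M^2\Pr(D_m\cap T_{m'})\Pr(D_{m'})\,\rho^{M-2}\\
&\le C\,\frac{Mp^M}{\sigma_m^2}\,(1+M\hat d)\,e^{-\gamma M\hat d}\\
&\le C\,\mathbb EY_m\cdot\frac{1}{\sigma_m}\,e^{-\gamma M\hat d/2}.
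\end{aligned}$$

Summing over the neighbours $m'>m$, separately for $d\le1$ and $d>1$, we obtain

$$\frac1{\sigma_m}\sum_{m'}e^{-\gamma M\hat d/2}\le\frac{2}{\gamma M}+Ae^{-\gamma M/2}\log J,$$

which is $o(1)$ by (13). Hence $b_2=o(1)$.

By (12) and Step 2, $\Pr(W=0)=e^{-\mu}+o(1)$. Step 3 now proves the theorem. □
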